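# A Queue Decides When Scaled Weight Decay Preserves Muon's Worst-Case Stationarity Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled weight decay multiplies the weights by $1-q\eta_t^2$ at each step, a summable perturbation under a Robbins–Monro schedule $\eta_t$. Apte proved that Muon with this rule keeps the noise floor $2\nu$ of the unregularized method, provided the iterates stay bounded. We determine what remains without that assumption, for every Robbins–Monro schedule with $q\eta_t^2<1$. We work with exact orthogonalization, fixed momentum, and losses that are bounded below and have a Lipschitz gradient, with any Lipschitz constant. A scalar queueing recursion assigns to the schedule a *load* $\rho\in[0,\infty]$. For $\nu>0$ and matrices of size at least $4\times4$, the worst-case floor equals $\nu/(1-\rho)$ up to absolute constants when $\rho<1$, and it is infinite when $\rho\ge1$. The same formula holds for every decay rule of load below one, whether or not it is monotone or summable. We also give an explicit Robbins–Monro schedule with restarts under which, for each admissible $q>0$, noise-free Muon drives both the loss and its gradient to infinity on some coercive objective. Without decay, or with constant decay, the iterates on that objective stay bounded.

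## 1 Introduction

Large language models are increasingly trained with Muon [2] and decoupled weight decay [3]. Writing $O_t$ for the orthogonalized momentum, the update is

$$W_{t+1}=(1-\varphi_t)W_t-\eta_tO_t. \tag{1}$$

Constant decay takes $\varphi_t=\lambda\eta_t$. Scaled decay, introduced by Defazio [4] and developed for Muon by Apte [1] under the name Muon-SW, takes $\varphi_t=q\eta_t^2$ with $q=\lambda/\eta_{\max}$.

The theoretical case for the scaled rule is that $\sum_t\varphi_t$ is finite under the Robbins–Monro conditions. On this basis, [1, Theorem 3.3] bounds the long-run average gradient norm by the noise floor known for Muon without decay. That theorem assumes bounded iterates, which the unregularized method does not need. Muon can move away from the origin at full speed on an almost flat loss, so a summable *relative* shrinkage may produce large *absolute* displacements. We therefore ask:

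> *For which schedules does weight decay preserve Muon's stationarity guarantee when the iterates are not assumed bounded, and how much does it raise the noise floor?*

We view the displacement caused by decay as work arriving at a queue, and the learning rate as the service capacity. This defines a load $\rho$ that depends only on the schedules. For Robbins–Monro learning rates and smooth losses that are bounded below, our contributions are as follows.

- **A hard instance for each schedule.** For every summable decay rule, we construct a loss on which the noise-free gradient norm is, at every step, at least the length of the queue with slightly reduced arrivals (Theorem 3.1).
- **The worst-case floor.** For any decay rule with $\rho<1$, the floor of [1] holds without bounded iterates after multiplication by $1/(1-\rho)$. With noise and matrices of size at least $4\times4$, this is tight up to an absolute constant. For summable decay with $\rho\ge1$ there is then no finite floor (Theorems 3.2 and 3.3).
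- **Sharp thresholds for restarts.** Restart a $t^{-2/3}$ schedule in cycles of length $2^k$ with peaks proportional to $2^{-bk}$, where $0<b<1/3$. Noise-free Muon-SW keeps its averaged guarantee exactly when $b>1/15$. It keeps every such loss bounded exactly when $b>1/9$ (Proposition 4.2).

Eventually decreasing Robbins–Monro schedules have load zero under scaled decay. Our counterexamples do not bear on the single-cycle experiments of [1].

## 2 Weight Decay as a Queue

We call $f:\mathbb R^{m\times n}\to\mathbb R$ *smooth* if its gradient is $L$-Lipschitz in the Frobenius norm for some $L$. All losses are smooth and bounded below by some $f_{\inf}$. As in [1], the stochastic gradient is $G_t=\nabla f(W_t)+\xi_t$, where

$$\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\xi_t\|_F^2\mid\mathcal F_t]\le\sigma^2/B. \tag{2}$$

Muon starts from a deterministic $W_0$ and $M_{-1}=0$. It forms $M_t=\beta M_{t-1}+G_t$ with fixed $\beta\in[0,1)$, and applies (1) with $O_t=\operatorname{polar}(M_t)$, computed from the compact singular value decomposition. We write

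$$r=\min(m,n),\qquad \nu=\sigma\sqrt{(1-\beta)r/B},\qquad S_T=\sum_{t<T}\eta_t.$$

**Standing assumptions.** We have $mn\ge2$, and the schedules are deterministic with

$$\eta_t>0,\qquad \sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty,\qquad 0\le\varphi_t<1.$$

The radius that Muon can reach from the origin obeys $R_0=0$ and $R_{t+1}=(1-\varphi_t)R_t+\eta_t$. In general $\|W_t\|_{\rm op}\le\|W_0\|_{\rm op}+R_t$. At radius $R_t$, decay moves the weights by $a_t=\varphi_tR_t$, and

$$\sum_{t<T}a_t=S_T-R_T. \tag{3}$$

For $\theta>0$, feed the arrivals $a_t/\theta$ into Lindley's recursion [6]:

$$Z_0(\theta)=0,\qquad Z_{t+1}(\theta)=\bigl(Z_t(\theta)+a_t/\theta-\eta_t\bigr)_+. \tag{4}$$

Its accumulated area, with an allowance for draining the remaining backlog, is

$$H_T(\theta)=\sum_{t<T}\eta_tZ_t(\theta)+\tfrac12Z_T(\theta)^2.$$

Both quantities are nonincreasing in $\theta$. With $\inf\emptyset=\infty$, the *load* and the *strict load* are

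$$\rho=\inf\Bigl\{\theta>0:\ \frac1{S_T}\sum_{t<T}\eta_tZ_t(\theta)\to0\Bigr\},\qquad \rho_+=\inf\Bigl\{\theta>0:\ \sum_t\eta_tZ_t(\theta)<\infty\Bigr\}.$$

Clearly $\rho\le\rho_+$. If $a_t/\eta_t$ has a limit, both loads equal it: the queue is eventually empty for larger $\theta$ and tends to infinity for smaller $\theta$. In general the loads also measure bursts of arrivals.

We will use the growth condition

$$\liminf_{t\to\infty}R_t/S_t>0. \tag{G}$$

It holds whenever $\rho<1$ or $\sum_t\varphi_t<\infty$ (Lemma A.2). In particular it always holds for scaled decay.

## 3 Convergence Theory

### 3.1 Non-convergence above unit load

The queue length can be realized as a lower bound on an actual gradient norm.

**Theorem 3.1.** *Assume* (G), *and let $\theta>1$. There are a smooth $f\ge0$ and a starting point $W_0$ such that noise-free Muon satisfies*

$$\|\nabla f(W_t)\|_*\ge Z_t(\theta)\quad\text{and}\quad f(W_t)\ge H_t(\theta)\qquad\text{for every }t.$$

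*If $\sum_t\eta_tZ_t(\theta)=\infty$, then $f$ can be taken coercive. If $H_t(\theta)/(S_t\log S_t)\to\infty$, we can also arrange that $\|\nabla f(W_t)\|_*\to\infty$.*

Appendix C contains the proof. The weights travel along a nearly radial spiral. A burst of decay pulls them inward and up a slope, and they leave along a nearby, gentler slope, so they retain part of the height gained.

Under (G), therefore, $\rho_+>1$ makes some coercive loss tend to infinity, and $\rho>1$ breaks the averaged guarantee even without noise. Multiplying $f$ by a positive constant leaves the noise-free trajectory unchanged, so both failures already occur with $L=1$.

### 3.2 Convergence below unit load

The same queue controls every loss from above.

**Theorem 3.2.** *Assume* (G), *and let $0<\theta<\theta'<1$. For every loss and starting point there is a constant $C$ such that, under* (2) *and for all $T$,*

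$$\tfrac12\mathbb E[f(W_T)-f_{\inf}]+(1-\theta')\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(W_t)\|_*\le2\nu S_T+C\bigl(1+H_T(\theta)\bigr). \tag{5}$$

*If $\sigma=0$ and $\rho_+<1$, then $f(W_t)$ is bounded, $\sum_t\eta_t\|\nabla f(W_t)\|_*<\infty$, and $\nabla f(W_t)\to0$.*

The proof is in Appendix B. Without decay both loads vanish, so the noise-free iterates stay bounded on every coercive loss. With constant decay they stay bounded because $R_t\le1/\lambda$. Scaled decay lies between these two rules at every step, yet Section 4 shows that it can diverge.

### 3.3 The worst-case noise floor

Fix the schedules, the matrix shape, $\beta$, $\sigma$ and $B$. Define

$$\mathcal N=\sup\ \limsup_{T\to\infty}\frac1{S_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(W_t)\|_*.$$

The supremum runs over all smooth losses that are bounded below, all starting points, and all noise satisfying (2). Like the floor $2\nu$ in [1], it is uniform in $L$.

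**Theorem 3.3.** *Let $\sigma>0$ and $r\ge4$. If $\rho<1$, then*

$$\frac{c_0\,\nu}{1-\rho}\le\mathcal N\le\frac{2\nu}{1-\rho},\qquad c_0=\frac1{13000}.$$

*If $\rho\ge1$ and* (G) *holds, then $\mathcal N=\infty$.*

We prove this in Appendix D and make no attempt to optimize $c_0$. In the lower bound, skewed noise raises the loss at a rate of order $\nu$. A second block of weights spends this gain by descending steep slopes while the queue is busy. Decay undoes a fraction close to $\rho$ of that descent, which produces the factor $1/(1-\rho)$.

The theorem is not restricted to summable decay. Take $\eta_t=(t+1)^{-\tau}$ with $1/2<\tau<1$, and $\varphi_t=w/(t+1+w)$ with $w>0$. Then $\prod_{s<t}(1-\varphi_s)\sim Ct^{-w}$, so $R_t\sim t^{1-\tau}/(1-\tau+w)$ and $\rho=w/(1-\tau+w)$. The floor is therefore of order $\nu\bigl(1+w/(1-\tau)\bigr)$.

## 4 Loads under Scaled Weight Decay

In this section $\varphi_t=q\eta_t^2$ with $0<q\eta_{\max}^2<1$. By Lemma A.2, $R_t\sim S_t$ and $\sum_{t<T}a_t=o(S_T)$. Any positive load is thus due entirely to bursts.

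**Corollary 4.1.** *Every Robbins–Monro schedule has a critical coefficient $q_c\in[0,\infty]$ such that $\rho=q/q_c$. For $\sigma>0$ and $r\ge4$, the worst-case floor of Muon-SW is $\Theta\bigl(\nu/(1-q/q_c)\bigr)$ if $q<q_c$, and infinite if $q\ge q_c$. An eventually nonincreasing schedule has $\rho=\rho_+=0$.*

*Proof.* A queue whose total arrivals are $o(S_T)$ empties infinitely often. Once empty, it stays below any queue that has larger arrivals from then on. Hence replacing $a_t$ by the asymptotically equivalent $q\eta_t^2S_t$ does not change the load. The load of the latter sequence is linear in $q$, which defines $q_c$, and Theorem 3.3 applies.

If $\eta_t$ is nonincreasing from $t_0$ on, then $\eta_tS_t\le\eta_tS_{t_0}+\sum_{s\ge t_0}\eta_s^2$ for $t\ge t_0$. Letting $t\to\infty$ and then $t_0\to\infty$ gives $a_t/\eta_t\le q\eta_tS_t\to0$. ∎

Finite positive thresholds occur. Let $\eta_t=(2+S_t)^{-1}$ when $S_t$ lies in a window $[4^k,4^k+3^k)$ with $k\ge0$, and let $\eta_t=(2+S_t)^{-2}$ otherwise. Then $S_t\to\infty$. Window $k$ contributes $O((3/4)^k)$ to $\sum_t\eta_t^2$, and the remaining steps contribute a finite amount.

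Here $a_t/\eta_t\le q$, and this ratio tends to $q$ along the windows. So the queue is empty for $\theta\ge q$. For $\theta<q$, the area $H_T(\theta)$ reaches order $9^k$ while $S_T$ is of order $4^k$. Lemma A.1 gives $\rho=\rho_+=q$, so $q_c=1$. Since $\eta_{\max}\le1/3$, coefficients on both sides of the threshold are admissible.

We next consider restarts. Cycle $k=0,1,2,\dots$ consists of the learning rates

$$\eta_{\max}\,2^{-bk}j^{-2/3},\qquad j=1,\dots,2^k. \tag{6}$$

This is a Robbins–Monro schedule for every $0<b<1/3$.

**Proposition 4.2.** *For the schedule* (6) *and every admissible $q$, noise-free Muon-SW behaves as follows.*

| Peak exponent | $\rho$ | $\rho_+$ | Weighted average gradient norm | Loss |
|---|---|---|---|---|
| $1/9<b<1/3$ | $0$ | $0$ | always tends to $0$ | always bounded |
| $1/15<b\le1/9$ | $0$ | $\infty$ | always tends to $0$ | can tend to $\infty$ |
| $0<b\le1/15$ | $\infty$ | $\infty$ | can fail to tend to $0$ | can tend to $\infty$ |

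*The failures occur on coercive losses. For $b<1/15$, the gradient norm itself can tend to infinity.*

*Proof.* Fix $\theta>0$. In cycle $k\ge1$ we have $R_t\asymp S_t\asymp2^{(1/3-b)k}$. The arrivals in this cycle total $\Theta(d_k)$, where $d_k=2^{(1/3-3b)k}$, and a constant fraction of them come in the first step.

The service in a late cycle exceeds all arrivals up to its end, so the queue empties during every late cycle. Thus $Z_t(\theta)=O(d_k)$ in cycle $k$. Summing the two inequalities of Lemma A.1(i) gives

$$1+H_T(\theta)\asymp\sum_{i\le k}d_i^2=\sum_{i\le k}2^{(2/3-6b)i}\qquad\text{for }T\text{ in cycle }k.$$

This is bounded exactly when $b>1/9$, and it is $o(S_T)$ exactly when $b>1/15$. For $b<1/15$ it eventually exceeds $S_T^{1+\delta}$ for some $\delta>0$. Now apply Lemma A.1(ii) and Theorems 3.1 and 3.2. ∎

For $1/9<b<1/6$ the ratio $a_t/\eta_t$ is unbounded, although both loads vanish. A pointwise comparison of the decay step with the Muon step therefore cannot replace the queue.

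Muon can also be less stable than gradient descent here. For noise-free gradient descent with scaled decay on a loss $F$, put $\Gamma_t=\sum_{s<t}\eta_s|\nabla F(x_s)|^2$. Cauchy–Schwarz gives $|x_t|^2\le2|x_0|^2+2S_t\Gamma_t$. The descent estimate of [1, Appendix D.3] gives, for large $t$,

$$F(x_{t+1})\le F(x_t)-\tfrac12\eta_t|\nabla F(x_t)|^2+C\eta_t^3|x_t|^2.$$

So $V_t=1+F(x_t)-F_{\inf}+\Gamma_t/2$ satisfies $V_{t+1}\le\bigl(1+C\eta_t^3(1+S_t)\bigr)V_t$. Under (6), $\sum_t\eta_t^3S_t$ is finite when $b>1/12$. For $1/12<b\le1/9$, gradient descent thus keeps every loss bounded, while Muon-SW can diverge.

## 5 Related Work

The closest work is Apte [1], which supplies the algorithm, the noise model, and the floor $2\nu$ under bounded iterates. Our upper bound reuses its alignment inequality and a momentum estimate in the style of Cutkosky and Mehta [9]. The confinement of normalized updates by weight decay, which underlies $R_t$, also appears in [10, 11]. Xin [5] examines how much of the empirical gain of Muon-SW survives tuning.

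Finite-horizon guarantees with weight decay were proved by Kovalev [11] for star-convex losses and by Wang et al. [12] for nonconvex losses. Li and Tan [13] study last-iterate stationarity with finitely many Newton–Schulz steps. Kassing, Weissmann and Döring [14] remove boundedness assumptions for SGD with decreasing regularization on convex losses. Cominetti, Peypouquet and Sorin [15] showed that an irregularly varying Tikhonov coefficient can prevent convergence for monotone operators.

Known negative results for Muon concern nonsmooth objectives [16], stochastic non-convergence [17], and finite-horizon complexity [18]. Patel and Berahas [19] make gradient descent diverge when the gradient is only locally Lipschitz, whereas our examples have globally Lipschitz gradients.

Our constructions use three existing ideas. We prescribe a trajectory and then interpolate a loss that is bounded below, as Drori and Shamir [8] do, using the extension formula of [7]. Spiral landscapes are a classical source of counterexamples [20]. Rare large gradients are a standard way to mislead Adam and sign methods [21, 22].

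## 6 Conclusion and Future Work

Summability alone does not make weight decay harmless for Muon. Under Robbins–Monro schedules, a scalar queue decides whether Muon-SW has a finite worst-case noise floor, and gives that floor up to an absolute constant for $\sigma>0$ and $r\ge4$.

Our lower bounds use losses and starting points tailored to the schedule. Theorem 3.3 also uses noise whose law depends on the time and the iterate, as (2) permits. It would be useful to know whether restarts have a similar effect on neural network losses. We have not settled boundedness of the loss at $\rho_+=1$. We have also not treated decay rules that violate (G), a case that cannot arise for scaled decay under our assumptions.

---

# Technical Appendices

Appendix A records properties of the queue. Appendices B, C and D prove Theorems 3.2, 3.1 and 3.3 respectively. We write

$$\ell_t=\eta_t+a_t,\qquad \ell(s,t)=\sum_{s\le j<t}\ell_j,\qquad N_t=1+S_t.$$

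By (3), $\ell(0,t)\le2S_t$. The positive constants $c,C$ never depend on time and may change from line to line.

## A Properties of the Queue

For arrivals $u_t\ge0$, define

$$\gamma_0=0,\quad\gamma_{t+1}=(\gamma_t+u_t-\eta_t)_+,\quad A_T=\sum_{t<T}\eta_t\gamma_t,\quad H_T=A_T+\tfrac12\gamma_T^2. \tag{7}$$

**Lemma A.1.** *The following hold.*

*(i) $u_t\gamma_t+u_t^2/4-\eta_t^2\le H_{t+1}-H_t\le u_t\gamma_t+(u_t^2+\eta_t^2)/2$.*

*(ii) $\sup_TH_T=\sup_TA_T$. Moreover, $A_T=o(S_T)$ if and only if $H_T=o(S_T)$.*

*Proof.* Put $x=\gamma_t+u_t-\eta_t$. Since $x\ge-\eta_t$, we have $x^2-\eta_t^2\le x_+^2\le x^2$. Also

$$\eta_t\gamma_t+\tfrac12(x^2-\gamma_t^2)=u_t\gamma_t+\tfrac12(u_t-\eta_t)^2.$$

Together with $u_t\eta_t\le u_t^2/4+\eta_t^2$, this proves (i).

For (ii), let $T'\ge T$ be the first index with $S_{T'}\ge S_T+\gamma_T$. For $t\ge T$ we have $\gamma_t\ge\gamma_T-(S_t-S_T)$. Hence

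$$A_{T'}-A_T\ge\int_0^{\gamma_T}(\gamma_T-s)\,ds=\tfrac12\gamma_T^2,$$

so $A_T\le H_T\le A_{T'}$. Finally $S_{T'}\le S_T+\gamma_T+\eta_{\max}\le S_T+H_T+C$. Thus $A_T=o(S_T)$ implies $H_T=o(S_T+H_T)$, which means $H_T=o(S_T)$. ∎

**Lemma A.2.** *If $\rho<1$, then* (G) *holds. If $\sum_t\varphi_t<\infty$, then $R_t/S_t\to1$.*

*Proof.* For $\rho<\theta<1$, equations (3) and (4) give $S_T-R_T\le\theta(S_T+Z_T(\theta))$, and $Z_T(\theta)^2=o(S_T)$ by Lemma A.1. In the summable case, $S_T-R_T\le\sum_{t<T}\varphi_tS_t=o(S_T)$ by Kronecker's lemma. ∎

**Lemma A.3.** *If $0<\theta<\rho$, there are arrivals $u_t\in[0,a_t/\theta]$ for which $0<\limsup_TA_T/S_T<\infty$.*

*Proof.* Choose $u_t$ as large as possible in this interval subject to $H_{t+1}\le\eta_{\max}S_{t+1}$. The choice $u_t=0$ is always feasible by Lemma A.1(i), and the upper limit is finite by construction.

Suppose it is zero. Then $H_T=o(S_T)$, so the constraint is eventually inactive and $u_t=a_t/\theta$ for all $t\ge t_0$. Therefore

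$$\sum_{t_0\le t<T}(a_t/\theta-\eta_t)\le\gamma_T=o(S_T).$$

For $\theta<\theta'<\rho$, it follows that $\sum_{t<T}(a_t/\theta'-\eta_t)\to-\infty$. So $Z_t(\theta')$ vanishes at some time after $t_0$, and from then on it is at most $\gamma_t$. Its weighted average tends to zero, which contradicts $\theta'<\rho$. ∎

## B Convergence below Unit Load

*Proof of Theorem 3.2.* Write $Z_t=Z_t(\theta)$, $H_T=H_T(\theta)$, $u_t=a_t/\theta$ and $Y_t=\|\nabla f(W_t)\|_*$. Lemma A.1(i) bounds $\sum_{t<T}(u_tZ_t+u_t^2/4)$ by $H_T+C$. Since $\ell_t\le\eta_t+u_t$ and $Z_{t+1}\le Z_t+u_t$,

$$\sum_{t<T}(\ell_t^2+\ell_tZ_{t+1})\le C(1+H_T). \tag{8}$$

By (G), $R_t\to\infty$. Hence $\varphi_t\|W_t\|_{\rm op}\le\theta'u_t$ for all $t$ beyond a deterministic time $t_0$. For every $t$, with deterministic constants,

$$\|W_{t+1}-W_t\|_F\le C\ell_t,\qquad|Y_{t+1}-Y_t|\le C\ell_t. \tag{9}$$

Let $E_t=(1-\beta)M_t-\nabla f(W_t)$. As in [1, Lemma D.2],

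$$\langle\nabla f(W_t),O_t\rangle=\|(1-\beta)M_t\|_*-\langle E_t,O_t\rangle\ge Y_t-2\sqrt r\,\|E_t\|_F.$$

Smoothness now gives, for $t\ge t_0$,

$$f(W_{t+1})\le f(W_t)-\eta_tY_t+\theta'u_tY_t+2\sqrt r\,\eta_t\|E_t\|_F+C\ell_t^2. \tag{10}$$

The quantities $W_t$ and $Y_t$ are deterministically bounded for $t<t_0$. After enlarging $C$, (10) therefore holds for all $t$.

**The decay term.** By (4), $u_t\le\eta_t+Z_{t+1}-Z_t$. Summation by parts, followed by (8) and (9), gives

$$\sum_{t<T}(u_t-\eta_t)Y_t\le Y_TZ_T+\sum_{t<T}(Y_t-Y_{t+1})Z_{t+1}\le Y_TZ_T+C(1+H_T). \tag{11}$$

Smoothness and lower boundedness imply $Y_T^2\le2rL(f(W_T)-f_{\inf})$. Hence

$$Y_TZ_T\le\tfrac12(f(W_T)-f_{\inf})+rLZ_T^2. \tag{12}$$

**The momentum term.** Unrolling the buffer yields

$$E_t=-\beta^{t+1}\nabla f(W_0)+\sum_{s<t}\beta^{t-s}\bigl(\nabla f(W_s)-\nabla f(W_{s+1})\bigr)+(1-\beta)\sum_{s\le t}\beta^{t-s}\xi_s.$$

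The last term has second moment at most $(1-\beta)\sigma^2/B$. For the middle term, use (9) and $\eta_t\ell_s\le(\ell_t^2+\ell_s^2)/2$. This gives

$$2\sqrt r\sum_{t<T}\eta_t\,\mathbb E\|E_t\|_F\le2\nu S_T+C\Bigl(1+\sum_{t<T}\ell_t^2\Bigr). \tag{13}$$

Summing (10) and inserting (8) and (11)–(13) proves (5).

**The noise-free case.** Let $\sigma=0$ and $\rho_+<\theta<1$. Then $H_T$ is bounded by Lemma A.1(ii). So (5) bounds both $f(W_T)$ and $\sum_t\eta_tY_t$. By (8), (11) and (12), $\sum_t(\ell_tY_t+\ell_t^2)<\infty$. Then (9) shows that $\sum_t|Y_{t+1}^2-Y_t^2|<\infty$, so $Y_t$ converges. Its limit is zero because $\sum_t\eta_t=\infty$. ∎

## C Non-convergence above Unit Load

### C.1 Interpolation by a nonnegative loss

Let $E\subset\mathbb R^d$. We call values $v:E\to\mathbb R$ and gradients $g:E\to\mathbb R^d$ *compatible* if, for some $C$ and all $x,y\in E$,

$$|g(x)-g(y)|\le C|x-y|,\qquad|v(y)-v(x)-\langle g(x),y-x\rangle|\le C|x-y|^2.$$

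**Lemma C.1.** *Suppose $(v,g)$ is compatible, $v\ge2$, and $|g|^2\le Cv$. Then some smooth $F\ge0$ has $F=v$ and $\nabla F=g$ on $E$. If $v(x)\to\infty$ as $|x|\to\infty$ in $E$, then $F$ can be taken coercive.*

*Proof.* We use the following theorem of [7]. Suppose that, for all $x,y\in E$,

$$v(y)\le v(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac M4|x-y|^2-\tfrac1{4M}|g(x)-g(y)|^2.$$

Put $Q(x)=\inf_{y\in E}\{v(y)+\langle g(y),x-y\rangle+\frac M2|x-y|^2\}$. Then $F=\operatorname{conv}(Q+\frac M2|\cdot|^2)-\frac M2|\cdot|^2$ interpolates $(v,g)$ and has an $M$-Lipschitz gradient. Here $\operatorname{conv}$ denotes the convex envelope.

Compatibility gives the hypothesis for all large $M$. For large $M$ we also have $v\ge|g|^2/(2M)$, so $Q\ge0$. The convex function $\frac M2|\cdot|^2$ then lies below the envelope, and $F\ge0$.

For coercivity, choose radii $r_1\ge1$ and $r_{k+1}\ge r_k+1$ such that $v(x)\ge2k$ whenever $x\in E$ and $|x|\ge r_k$. Let $\chi_0$ be a $C^\infty$ step rising from $0$ to $1$ on $[0,1]$, and put $U(x)=\sum_k\chi_0(|x|-r_k)$. This function is coercive, has bounded first and second derivatives, and satisfies $U\le v/2$ on $E$. Apply the first part to $(v-U,\,g-\nabla U)$ and add $U$ back. ∎

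### C.2 A spiral with prescribed gradient norms

**Lemma C.2.** *Assume* (G). *Let $0<\kappa<1$ and $K>0$, and let $\gamma_t\ge0$ be any sequence with $|\gamma_{t+1}-\gamma_t|\le C\ell_t$. There are distinct points $z_t\in\mathbb R^{1\times2}$, gradients $g_t$ and values $h_t$ such that:*

*(a) Muon started at $z_0$ and given the gradients $g_t$ produces $z_t$, and $\gamma_t\le|g_t|\le\gamma_t+1$;*

*(b) the data $(h_t,g_t)$ are compatible on $\{z_t\}$;*

*(c) $h_T\ge\sum_{t<T}\bigl(\gamma_t(\kappa a_t-\eta_t)+K\ell_t^2\bigr)-C$.*

*Proof.* Identify $\mathbb R^{1\times2}$ with $\mathbb C$, where the polar map is normalization. Put $\tilde\gamma_t=\gamma_t+N_t^{-2}$, so that $N_t^{-2}\le\tilde\gamma_t\le CN_t$. For $D\ge1$ and $0<\alpha\le1/2$, run Muon from $z_0=D$ with

$$g_t=-\tilde\gamma_t\,e^{i\alpha}z_t/|z_t|.$$

We choose $D$ first and $\alpha$ afterwards. Note that $\inf_t(1-\varphi_t)>0$, by (G) and the inequality $(1-\varphi_t)S_t\ge R_{t+1}-\eta_t$.

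**Step 1: momentum barely changes the direction.** We claim that, for $D$ large and independent of $\alpha$,

$$z_{t+1}=\bigl(1-\varphi_t+\mu_te^{i\alpha_t}\bigr)z_t,\qquad\mu_t=\eta_t/|z_t|,\qquad|\alpha_t-\alpha|\le\alpha/2. \tag{14}$$

Suppose this holds before time $t$, and put $P_s=\prod_{j<s}(1-\varphi_j)$. For $s\le t$,

$$c_1N_s\le P_sD+R_s\cos2\alpha\le|z_s|\le DN_s. \tag{15}$$

Here $c_1>0$ exists by (G) and does not depend on $D$ or $\alpha$. Let $\vartheta_s$ be the accumulated argument of $z_s$. The multiplier in (14) has real part bounded away from zero, bounded modulus, and imaginary part comparable to $\alpha\mu_s$. Thus, for $s<t$,

$$c\alpha\mu_s\le\vartheta_{s+1}-\vartheta_s\le C\alpha\mu_s\le C\alpha/N_s, \tag{16}$$

again with constants independent of $D$ and $\alpha$.

The negative of the buffer at time $t$ is a positive multiple of

$$e^{i(\alpha+\vartheta_t)}\sum_{j\le t}w_je^{-i(\vartheta_t-\vartheta_{t-j})},$$

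where the weights $w_j\propto\beta^j\tilde\gamma_{t-j}$ sum to one. In particular $w_j\le C\beta^jN_t^3$. It suffices to prove

$$\sum_jw_j(\vartheta_t-\vartheta_{t-j})\le\alpha/4. \tag{17}$$

Indeed, the weighted sum of exponentials is then within $\alpha/4$ of $1$, so its argument is at most $\alpha/2$ in absolute value.

For large $t$ and $j\le\sqrt{N_t}$, we have $N_{t-j}\ge N_t/2$. Splitting the sum at $\sqrt{N_t}$ and using (16), we bound the left side of (17) by

$$C\alpha\Bigl(N_t^{-1/2}+N_t^3\sum_{j>\sqrt{N_t}}j\beta^j\Bigr).$$

This proves (17) for $t\ge t_1$, where $t_1$ does not depend on $D$ or $\alpha$. For $t<t_1$, the whole accumulated angle is at most $C\alpha S_{t_1}/(P_{t_1}D)$, which is below $\alpha/4$ for large $D$. This closes the induction. We now fix $D$.

**Step 2: the path stays away from its past.** We show that, for small enough $\alpha$,

$$|z_t-z_s|\ge c\alpha\,\ell(s,t)\qquad(s<t). \tag{18}$$

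If $N_t\ge(2D/c_1)N_s$, then (15) gives $|z_t-z_s|\ge c_1N_t/2$. This suffices because $\ell(s,t)\le2N_t$.

Otherwise, all $|z_j|$ with $s\le j\le t$ are comparable to $N_s$. Put $\mu=\sum_{s\le j<t}\mu_j$ and $\Phi=\sum_{s\le j<t}\varphi_j$. Then

$$\mu\le C,\qquad\ell(s,t)\le CN_s\min(1,\mu+\Phi),$$

with constants independent of $\alpha$. By (16), $\vartheta_t-\vartheta_s\le C\alpha\le1$ once $\alpha$ is small. Therefore

$$|z_t-z_s|\ge|z_s|\sin(\vartheta_t-\vartheta_s)\ge c\alpha N_s\mu,$$

which proves (18) when $\Phi\le2\mu$. When $\Phi>2\mu$, (14) gives $|z_t|\le e^{\mu-\Phi}|z_s|\le e^{-\Phi/2}|z_s|$. Then $|z_t-z_s|\ge cN_s\min(1,\Phi)$, and (18) follows again.

Fix such an $\alpha$, small enough that also $\cos\alpha\cos2\alpha\ge\kappa$.

**Step 3: the values.** By (G), (15) and (16), both $|z_{t+1}-z_t|$ and $|g_{t+1}-g_t|$ are at most $C\ell_t$. Define

$$h_T=\sum_{t<T}\bigl(\langle g_t,z_{t+1}-z_t\rangle+K\ell_t^2\bigr).$$

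For $s<t$ we have $|g_t-g_s|\le C\ell(s,t)$. For $k\in\{s,t\}$,

$$\bigl|h_t-h_s-\langle g_k,z_t-z_s\rangle\bigr|\le\sum_{s\le j<t}\bigl(|g_j-g_k|\,|z_{j+1}-z_j|+K\ell_j^2\bigr)\le C\ell(s,t)^2.$$

With (18), this proves (b). Finally, (14) and (15) give

$$\langle g_t,z_{t+1}-z_t\rangle=\tilde\gamma_t\bigl(\varphi_t|z_t|\cos\alpha-\eta_t\cos(\alpha_t-\alpha)\bigr)\ge\tilde\gamma_t(\kappa a_t-\eta_t).$$

Since $\sum_t\eta_tN_t^{-2}<\infty$, (c) follows. ∎

Suppose in particular that $\gamma_t$ is a queue (7) with $u_t\le a_t/\theta$. For large $K$, part (c) and the upper inequality in Lemma A.1(i) give

$$h_T\ge\kappa\theta H_T-A_T-C. \tag{19}$$

### C.3 Proof of Theorem 3.1

Choose $\kappa<1$ with $\kappa\theta>1$, and apply Lemma C.2 to $\gamma_t=Z_t(\theta)$. By (19), $h_t\ge(\kappa\theta-1)H_t(\theta)-C$. Adding a constant gives compatible values $v_t\ge2+cH_t(\theta)$, and then $|g_t|^2\le Cv_t$.

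Lemma C.1 provides a smooth $F\ge0$ on which Muon follows $z_t$. It can be taken coercive when $\sum_t\eta_tZ_t(\theta)=\infty$, because then $v_t\to\infty$.

Suppose $H_t(\theta)/(S_t\log S_t)\to\infty$. In that case use $\gamma_t=Z_t(\theta)+\log N_t$ instead. The bound in (c) falls by at most $S_T\log N_T=o(H_T(\theta))$. So the same argument applies, and now $|g_t|\to\infty$.

For a general shape we may assume $n\ge2$, after transposing. Let $f(W)$ be $F(W_{11},W_{12})$ plus half the sum of squares of the other entries, and start those entries at zero, where they remain. Multiplying $f$ by a large constant preserves the trajectory and gives the stated inequalities. ∎

## D The Worst-Case Noise Floor

### D.1 Noise can raise the loss at a linear rate

**Lemma D.1.** *Assume* (G) *and $\rho\le1$. There are a smooth $\psi:\mathbb R^2\to[0,\infty)$ and deterministic discs $\mathcal D_t$ such that*

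$$|\nabla\psi|\le2\quad\text{and}\quad\psi\ge S_t/40-C\quad\text{on }\mathcal D_t,$$

*and $|\nabla\psi|\ge1/2$ on $\mathcal D_t$ for large $t$. There is also noise $\zeta_t$, whose coordinates have conditional mean zero and conditional variance at most $1600/(1-\beta)$, such that the coordinatewise iteration*

$$y_0=0,\qquad y_{t+1}=(1-\varphi_t)y_t-\eta_t\operatorname{sign}\sum_{s\le t}\beta^{t-s}\bigl(\nabla\psi(y_s)+\zeta_s\bigr)$$

*satisfies $y_t\in\mathcal D_t$ for all $t$ with probability at least $1/2$.*

*Proof.* **Step 1: a target path.** By (G), we can choose $K\ge2$ such that $\varrho_t:=S_t/(10K)\le R_t/8$ for all $t$. Put $y_t^*=\varrho_te^{iK\log\varrho_t}$, with $y_0^*=0$. Then

$$|y^*_{t+1}-y^*_t|\le\frac{\sqrt{1+K^2}}{10K}\eta_t\le\frac{\eta_t}8,\qquad\varphi_t|y^*_t|\le\frac{a_t}8. \tag{20}$$

Let $I_t$ be independent Bernoulli variables of mean $p=(1-\beta)/100$. In each coordinate, take the noise to be $4(I_t/p-1)$ if $y_t$ is below the target, and its negative otherwise. Its conditional variance is at most $16/p$.

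**Step 2: a good event.** Let $J=\lceil5/(1-\beta)\rceil$. Set $w_j=1$ for $j<J$ and $w_j=400\beta^j$ for $j\ge J$. Then

$$p\sum_jw_j\le0.06+4e^{-5}<0.1.$$

Define

$$X_t=\sum_{j\le t}w_j(I_{t-j}-p),\qquad X=\sup_T\Bigl|\sum_{t<T}\eta_tX_t\Bigr|.$$

Applying Doob's inequality separately for each $j$ gives $\mathbb EX\le2(\sum_jw_j)(\sum_t\eta_t^2)^{1/2}$. Call this bound $x_0$. The event $\Omega=\{X\le2x_0\}$ has probability at least $1/2$.

**Step 3: tracking.** Work on $\Omega$, and suppose $|\nabla\psi(y_t)|\le2$ for all $t<T$. Fix a coordinate. In it, let $d_t=y_t^*-y_t$, let $m_t$ be the buffer, and let $\varsigma_t=-\operatorname{sign}m_t$. By (20),

$$d_{t+1}\le(d_t)_++\ell_t/8-\eta_t\varsigma_t.$$

If $d_T>0$, let $s<T$ be the last time at which $d_s\le0$. Then

$$d_T\le\sum_{s\le t<T}(\ell_t/8-\eta_t\varsigma_t). \tag{21}$$

Consider $s+J\le t<T$, and suppose $\sum_{j\le t}w_jI_{t-j}<1$. The last $J$ Bernoulli variables are then zero, so the last $J$ stochastic gradients are at most $-2$. Each earlier one is at most $6+4I_{t-j}/p$. Hence

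$$-(1-\beta)m_t\ge2-8\beta^J-\sum_{J\le j\le t}w_jI_{t-j}>0,$$

and $\varsigma_t=1$. It follows that, for every $t$ in this range,

$$\varsigma_t\ge1-2\sum_{j\le t}w_jI_{t-j}\ge0.8-2X_t.$$

By (4), $\ell(s,T)\le3(S_T-S_s)+2Z_T(2)$. Substituting both estimates in (21), and using $\varsigma_t\ge-1$ for the first $J$ steps, gives

$$d_T\le\bigl(\tfrac38-0.8\bigr)(S_T-S_s)+Z_T(2)+2J\eta_{\max}+8x_0.$$

The case $d_T<0$ is symmetric. Thus $y_T$ lies in the disc $\mathcal D_T$ with center $y_T^*$ and radius $2\bigl(Z_T(2)+2J\eta_{\max}+8x_0\bigr)$. This radius does not depend on $\psi$. It is $o(S_T)$ by Lemma A.1, because $\rho<2$.

**Step 4: a ramp along the target.** Let $\omega(y)\in(-\pi,\pi]$ represent $\arg y-K\log|y|$ modulo $2\pi$, and put $u(y)=K|y|e^{\omega(y)/K}$. Take a $C^\infty$ cutoff $\chi\ge0$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. With the step $\chi_0$ from Lemma C.1, let $\Psi(x)=\int_{-\infty}^x\chi_0$. Define

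$$\psi(y)=\chi(\omega(y))\,\Psi(u(y)-D'),\qquad\psi(0)=0,$$

where $D'>0$ is chosen below.

This function vanishes near the origin and near the cut of $\omega$. Derivatives of $\omega$ of order $j$ are $O(|y|^{-j})$, and those of $u$ are $O(|y|^{1-j})$. So $\psi$ has a bounded Hessian.

Since $\omega(y_t^*)=0$, every late disc $\mathcal D_t$ lies in $\{|\omega|<1,\ |y|\ge\varrho_t/2\}$. On that set $u=Ke^{\vartheta/K}$ for a local branch $\vartheta$ of the argument. Hence

$$|\nabla u|=e^{\omega/K}\in[1/2,2],\qquad u\ge S_t/40.$$

Choose $D'$ so large that $\psi$ vanishes near the finitely many earlier discs. The stated bounds on $\psi$ follow. Step 3 then gives, by induction, $y_t\in\mathcal D_t$ for all $t$ on $\Omega$. ∎

### D.2 Proof of Theorem 3.3

Condition (G) holds in both cases of the theorem, by hypothesis or by Lemma A.2.

**Upper bound.** For $\rho<\theta<\theta'<1$, Lemma A.1 gives $H_T(\theta)=o(S_T)$. Divide (5) by $S_T$, let $T\to\infty$, and then let $\theta'\downarrow\rho$.

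**The case $\rho>1$.** Apply Theorem 3.1 with $1<\theta<\rho$ and zero noise. The weighted average gradient norm has a positive upper limit. Multiplying $f$ by arbitrarily large constants shows that $\mathcal N=\infty$.

**Embedding Lemma D.1.** From now on $\rho\le1$. Let $k=\lfloor r/2\rfloor-1\ge r/5$. Split the $2k$ positions $(j,j+1)$, $2\le j\le2k+1$, into two sets of size $k$, with indicator matrices $U_1$ and $U_2$. Define

$$z(W)=(W_{11},W_{12}),\qquad y^{(i)}(W)=\langle U_i,W\rangle/k.$$

The three blocks occupy disjoint rows and columns, so the polar map acts on them separately.

Put $\epsilon=\nu/130$ and $\xi_t=(\epsilon/k)\sum_i\zeta_t^{(i)}U_i$, where $\zeta_t$ is the noise of Lemma D.1 evaluated at $y(W_t)$. It satisfies (2), since

$$\mathbb E[\|\xi_t\|_F^2\mid\mathcal F_t]\le\frac{3200\,\epsilon^2}{k(1-\beta)}\le\frac{\sigma^2}B.$$

On the loss $\epsilon\psi(y(W))$, started at zero, Muon reproduces the iteration of Lemma D.1. The nuclear norm of the gradient is at least $\epsilon|\nabla\psi|$, so $\mathcal N\ge\epsilon/4$. This settles the case $\rho=0$.

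**The case $0<\rho\le1$.** Fix $0<\theta<\rho$ and $0<\kappa<1$. Take the queue $\gamma_t$ of Lemma A.3, and let $\Lambda=\limsup_TA_T/S_T\in(0,\infty)$. Let $(z_t,g_t,h_t)$ be the corresponding data from Lemma C.2. By (19),

$$h_t\ge\tfrac12\kappa\theta\gamma_t^2-(1-\kappa\theta)A_t-C.$$

Set $\delta=\epsilon/\bigl(50(1-\kappa\theta)\Lambda\bigr)$. On $E=\{(z_t,y):t\ge0,\ y\in\mathcal D_t\}$, prescribe

$$v=\delta h_t+\epsilon\psi(y)+C_0,\qquad g=\bigl(\delta g_t,\ \epsilon\nabla\psi(y)\bigr).$$

These data are compatible, by Lemma C.2(b) and the smoothness of $\psi$. Moreover,

$$\delta(1-\kappa\theta)A_t\le\bigl(\epsilon/50+o(1)\bigr)S_t,\qquad\epsilon\psi(y)\ge\epsilon S_t/40-C.$$

For large $C_0$ we therefore have $v\ge2+\delta\kappa\theta\gamma_t^2/2$, and hence $|g|^2\le Cv$. Let $F\ge0$ be the extension given by Lemma C.1, and put $f(W)=F(z(W),y(W))$.

Start with $z(W_0)=z_0$ and all other entries zero. On $\Omega$, induction shows that the iterates are $(z_t,y_t)\in E$. Indeed, at such points the first block receives the gradient $\delta g_t$, and the other blocks receive a positive multiple of the stochastic gradient in Lemma D.1. Consequently $\mathbb E\|\nabla f(W_t)\|_*\ge\delta\gamma_t/2$, and

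$$\mathcal N\ge\frac{\delta\Lambda}2=\frac{\nu}{13000\,(1-\kappa\theta)}.$$

Letting $\kappa\theta\uparrow\rho$ proves the lower bound for $\rho<1$, and shows that $\mathcal N=\infty$ for $\rho=1$. ∎
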